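\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\T}{\mathcal T}

\title{Cluster Scaling for Partial Optimal Transport:\\
$O(n^2\log(1/\varepsilon))+\tilde O(n^{3/2}/\varepsilon)$ Operations in $\tilde O(1/\varepsilon)$ Parallel Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated Sinkhorn method of Truong et al.\ finds an $\varepsilon$-approximate Partial Optimal Transport (POT) plan in $\tO(n^{7/3}\varepsilon^{-5/3})$ operations. Solvers for balanced transport do better, but they involve a trade-off. Those of parallel depth $\tO(1/\varepsilon)$ use $\tO(n^2/\varepsilon)$ operations, while those with $\tO(n^2)$ operations have depth polynomial in $n$. We give a randomized scaling algorithm with $O(n^2\log(1/\varepsilon))+\tO(n^{3/2}/\varepsilon)$ operations and depth $\tO(1/\varepsilon)$. The leading term contains no factor of $\log n$. The algorithm rescales clusters of rows and columns, and only when the gain pays for the resulting change of the plan. As a result, an average entry of the cost matrix needs attention only $O(\log(1/\varepsilon))$ times.
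\end{abstract}

\section{Introduction}
Partial Optimal Transport asks for the cheapest way to move a prescribed mass $s$ between two histograms $r,c\in\R^n_+$ under a cost matrix $C$. Nguyen et al.~\cite{nguyen} analyzed a feasible Sinkhorn method and a gradient method, APDAGD, for this problem. Truong et al.~\cite{truong} then added Nesterov momentum to Sinkhorn updates. Their main theorem bounds the cost of the resulting method, ASPOT, by $\tO(n^{7/3}\|C\|_\infty^{4/3}\varepsilon^{-5/3})$.

POT reduces to balanced Optimal Transport (OT), so a new bound must also be compared with the best OT solvers. First-order methods need $\tO(n^2/\varepsilon)$ operations~\cite{bjks,quanrud}, and Jambulapati, Sidford and Tian~\cite{jst} achieve this in depth $\tO(1/\varepsilon)$. Their method, like Sinkhorn, reads the whole matrix in every iteration. Minimum-cost flow algorithms need only $\tO(n^2)$ operations~\cite{vdb20,wice}. The smallest depth we know of at that cost is $\tO(\sqrt n)$~\cite{vdb25}. This leaves two questions.
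\begin{enumerate}
\item Can one algorithm have both $\tO(n^2)$ operations and $\tO(1/\varepsilon)$ depth?
\item Can the coefficient of $n^2$ be logarithmic in $1/\varepsilon$ and independent of $n$?
\end{enumerate}
Our contributions answer both.
\begin{enumerate}
\item We introduce Cluster Scaling and prove the bounds in the last row of Table~\ref{tab}. For $\varepsilon\ge n^{-1/2}$, and up to logarithms, it saves a factor $1/\varepsilon$ in operations over~\cite{jst} at the same depth. It saves a factor $n^{1/3}\varepsilon^{-5/3}$ over ASPOT.
\item For $\varepsilon\ge n^{-1/2}\log^{O(1)}n$, its cost is $O(n^2\log(1/\varepsilon))$. This removes the powers of $\log n$ from the flow-based bounds. It also replaces the factor $1/\varepsilon$ in the bound of Lahn et al.~\cite{lmr} by $\log(1/\varepsilon)$.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Algorithm}&\textbf{Operations}&\textbf{Depth}\\
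\midrule
APDAGD \cite{nguyen}&$\tO(n^{5/2}/\varepsilon)$&$\tO(\sqrt n/\varepsilon)$\\
ASPOT \cite{truong}&$\tO(n^{7/3}/\varepsilon^{5/3})$&$\tO(n^{1/3}/\varepsilon^{5/3})$\\
Dual extrapolation \cite{jst}&$\tO(n^2/\varepsilon)$&$\tO(1/\varepsilon)$\\
Augmenting paths \cite{lmr}&$O(n^2/\varepsilon+n/\varepsilon^2)$&sequential\\
Minimum-cost flow \cite{vdb20,wice}&$n^2\log^{O(1)}(n/\varepsilon)$&sequential\\
Parallel interior point \cite{vdb25}&$n^2\log^{O(1)}(n/\varepsilon)$&$\tO(\sqrt n)$\\
\textbf{Cluster Scaling (this paper)}&$O(n^2\log(1/\varepsilon))+\tO(n^{3/2}/\varepsilon)$&$\tO(1/\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Bounds for POT with masses and costs of order one and $1/n\le\varepsilon\le1/2$. The OT and flow solvers apply through Appendix~\ref{app:red}.}
\label{tab}
\end{table}

\section{Preliminaries}
\subsection{Problem formulation}
\textbf{Notation.} We write $\|C\|_\infty=\max_{ij}C_{ij}$, and $g(S)=\sum_{v\in S}g_v$. Inequalities between vectors are coordinatewise. The symbol $\tO$ hides powers of $\log n$. ``With high probability'' means with failure probability at most $n^{-10}$. We use a parallel RAM in which real arithmetic, $\exp$, $\ln$, rounding and drawing a random number have unit cost. \emph{Work} is the total number of operations, and \emph{depth} is the parallel time.

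Let $C\in\R_+^{n\times n}$ be nonzero and let $0<s\le\min\{\|r\|_1,\|c\|_1\}$. POT minimizes $\langle C,X\rangle$ over
\[
\mathcal U(r,c,s)=\{X\ge0:\ X\one\le r,\ X^\top\one\le c,\ \one^\top X\one=s\}.
\]
\textbf{Definition 1.} An \emph{$\varepsilon$-approximation} is a matrix in $\mathcal U(r,c,s)$ whose cost exceeds the minimum by at most $\varepsilon$.

The bounds depend on the scale-free accuracy
\[
\kappa=\max\{2,\ M\|C\|_\infty/\varepsilon\},\qquad M=\|r\|_1+\|c\|_1-s.
\]
By Appendix~\ref{app:red}, it suffices to solve a balanced problem to additive error $1/\kappa$. That problem has size $N=n+1$, probability marginals $\tilde r,\tilde c$, and costs $\tilde C_{ij}\in[0,1]$. Let $\OPT\in[0,1]$ be its value.

We represent it by a network with $N$ row nodes, $N$ column nodes and a ground node $o$. Each \emph{entry} is an arc $i\to j$ of cost $\tilde C_{ij}$. Each node $v\ne o$ has two \emph{ground arcs}, $o\to v$ and $v\to o$, of cost $3$. There are $m=N^2+4N$ arcs, with cost vector $a$. Put $(By)_e=y_{\mathrm{head}(e)}-y_{\mathrm{tail}(e)}$, so that $B^\top f$ is the net inflow of $f$. The demands are $b_i=-\tilde r_i$, $b_j=\tilde c_j$ and $b_o=0$.

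A potential $y$ with $y_o=0$ has slacks $\sigma=a-By$. If $\sigma>0$, then
\begin{equation}\label{eq:feas}
\|y\|_\infty\le3,\qquad \sigma_e\le7,\qquad \langle b,y\rangle\le\OPT,
\end{equation}
where the last inequality is weak duality.

For arc weights $w\ge0$, let $w(\partial S)$ be the weight of the arcs with exactly one endpoint in $S$. Define
\[
\TV_w(\Delta)=\sum_ew_e|(B\Delta)_e|=\int_{\R} w(\partial\{v:\Delta_v>t\})\,dt.
\]

\subsection{Known tools}
We use five known results. In (T2) and (T3), graphs are undirected and connected, with $O(n)$ nodes and weights between $n^{-O(1)}$ and $n^{O(1)}$.
\begin{itemize}
\item[(T1)] \emph{Rounding}~\cite[Lemma 7]{awr}. For $X\ge0$, one can compute in $O(N^2)$ work and $O(\log N)$ depth a coupling of $\tilde r,\tilde c$ whose cost is at most
\[
\pen(X)=\langle\tilde C,X\rangle+2\|X\one-\tilde r\|_1+2\|X^\top\one-\tilde c\|_1.
\]
In particular, $\pen(X)\ge\OPT$.
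\item[(T2)] \emph{Hierarchical congestion approximators}~\cite{rst,akl}. Given a graph with weights $w$, one can compute a laminar family $\T$ of proper node sets in nearly linear work and $\tO(1)$ depth. With high probability, each node lies in $\tO(1)$ sets, and every zero-sum $g$ with $|g(S)|\le w(\partial S)$ for all $S\in\T$ equals $B^\top f$ for some $|f|\le\tO(1)\,w$.
\item[(T3)] \emph{Cut sparsification}~\cite{fhhp}. Fix $\theta>0$, and let $\lambda_e$ be the minimum weight of a cut separating the endpoints of $e$. Keep each edge independently with probability $p_e\ge\min\{1,K_0w_e/\lambda_e\}$ and give it weight $w_e/p_e$. For a suitable $K_0=\tO(1)$, all cuts are preserved within $1\pm\theta$ with high probability.
\item[(T4)] \emph{Box-simplex games}~\cite{sherman17,jst,jt}. Suppose the columns of $A$ have $\ell_1$-norm $O(1)$ and $\|h\|_\infty=O(1)$. Then $\langle h,z\rangle+\|Az-h'\|_1$ can be minimized over the simplex to error $\delta$ in $\tO(1/\delta)$ iterations. Each has nearly linear work in the size of the sparse input, and $\tO(1)$ depth.
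\item[(T5)] \emph{Semisorting}~\cite{gssb}. Records can be grouped by key in expected linear work and, with high probability, $\tO(1)$ depth.
\end{itemize}

\section{Algorithm Development}
The algorithm has two parts. A scaling method changes the plan slowly, and a data structure samples the plan at a cost proportional to that change. The last sample supports a nearly optimal plan, which we extract with (T4).

\begin{theorem}\label{thm:main}
Let $\kappa\le n$. With probability at least $9/10$, Algorithm~\ref{alg} returns an $\varepsilon$-approximation of POT using
\[
O(n^2\log\kappa)+\tO(n^{3/2}\kappa)\ \text{ work}\qquad\text{and}\qquad \tO(\kappa)\ \text{ depth}.
\]
\end{theorem}

\begin{corollary}\label{cor}
For every $\kappa\le n^{O(1)}$, an $\varepsilon$-approximation can be computed with high probability in $\tO(n^2)$ work and $\tO(\min\{\kappa,\sqrt n\})$ depth.
\end{corollary}

\begin{algorithm}[t]
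\caption{Cluster Scaling for POT}\label{alg}
\begin{algorithmic}[1]
\State Set $y=1/2$ on rows, $y=-1/2$ on columns, and $y_o=0$
\For{$\mu=2^{-5},2^{-6},\dots$, ending with the first $\mu\le1/(400\kappa)$}\Comment{one \emph{stage}}
\State Initialize the data structure of Lemma~\ref{lem:ds} and a valid guide for $x$ (Appendix~\ref{app:main})
\Loop
\State Draw a sample $(H,\tilde x)$ of $x$ according to \eqref{eq:p}
\State Run \textsc{ClusterStep} (Lemma~\ref{lem:step}); leave the loop if it reports \emph{balanced}
\State $y\gets y+\rho\Delta$, where $\Delta$ is its output; update the data structure
\State Build the next guide from $\tilde x$
\EndLoop
\EndFor
\State By (T4), minimize $\pen$ to error $1/(2\kappa)$ over probability matrices supported on the last $H$
\State Round by (T1) and return the POT plan of Appendix~\ref{app:red}
\end{algorithmic}
\end{algorithm}

\subsection{Cluster Scaling algorithm}
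Sinkhorn assigns mass $e^{-\sigma/\gamma}$ to an entry of slack $\sigma$. This kernel barely registers entries of large slack, so it gives no control over how they move. We use instead
\begin{equation}\label{eq:kernel}
x_e=\frac{e^{\mu/\sigma_e}-1}{m},
\end{equation}
which grows exponentially in $\mu/\sigma_e$ for small slack and decays like $\mu/(m\sigma_e)$ for large slack. The associated objective is
\[
F_\mu(y)=-\langle b,y\rangle+\frac\mu m\sum_e\big(\chi(\mu/\sigma_e)-\ln\sigma_e\big),\qquad
\chi(k)=\int_0^k\frac{e^t-1-t}{t^2}\,dt.
\]
Differentiation gives $-\nabla F_\mu=b-B^\top x$, the marginal error of $x$.

A Sinkhorn update corrects this error node by node. We move sets of nodes, and we accept a direction $\Delta$ only if its first-order gain exceeds a constant fraction of $\TV_x(\Delta)$. Throughout, $\theta=1/20$. The step size is $\rho=\theta\mu/(20\Lambda^2)$, where $\Lambda=O(\log n)$ is fixed in Appendix~\ref{app:iter}.

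The sets come from a \emph{guide}. This is a laminar family $\T$ with numbers $q_S>0$, in which each node lies in at most $\alpha$ sets. Here $\alpha=\tO(1)$ is sufficiently large. A guide is \emph{valid} for weights $w$ if
\begin{itemize}
\item $q_S/4\le w(\partial S)\le4q_S$ for all $S\in\T$, and
\item every zero-sum $g$ with $|g(S)|\le q_S$ on $\T$ equals $B^\top f$ for some $|f|\le\alpha w$.
\end{itemize}
To \emph{build} a guide from $\tilde w$, apply (T2) and put $q_S=\tilde w(\partial S)$. By the max-flow min-cut theorem, the result is valid for every $w$ whose cuts are all within a factor $4$ of those of $\tilde w$.

\subsection{Sampling technique}
A guide defines a pseudometric on the nodes and a probability for each arc $e=(u,v)$:
\begin{equation}\label{eq:p}
d(u,v)=\sum_{S\in\T}\frac{|\one_S(u)-\one_S(v)|}{q_S},\qquad
p_e=\min\Big\{1,\ Kw_e\,d(e)+\frac1N\Big\}.
\end{equation}
Here $K=\tO(1)$ is sufficiently large in terms of $\alpha$. A \emph{sample} of $w$ puts each arc in $H$ independently with probability $p_e$. Its weights are $\tilde w_e=w_e/p_e$ on $H$ and zero elsewhere. A laminar family has $O(n)$ members, so a valid guide satisfies
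\begin{equation}\label{eq:size}
\sum_ew_e\,d(e)=\sum_{S\in\T}w(\partial S)/q_S=O(n).
\end{equation}

Drawing a sample directly would cost $n^2$ per iteration. To avoid this, we cut the rows into blocks of about $\sqrt N$ and compare an entry $(i,j)$ with a random entry $(i',j)$ of the same block. The difference $\sigma_{ij}-\sigma_{i'j}$ does not depend on $y_j$. It is therefore enough to watch $\tO(n^{3/2})$ reference entries and row pairs.

\subsection{Theoretical lemmas and theorems}
Complete proofs are in the appendix. All weights below lie between $n^{-O(1)}$ and $n^{O(1)}$, and $\mu\ge n^{-O(1)}$.

\begin{lemma}\label{lem:sample}
If the guide is valid for $w$, then with high probability a sample has these properties.
\begin{enumerate}
\item[(i)] $\TV_{\tilde w}(\Delta)$ is within a factor $1\pm\theta$ of $\TV_w(\Delta)$ for every $\Delta$.
\item[(ii)] $|\langle B^\top(\tilde w-w),\Delta\rangle|\le\theta\,\TV_w(\Delta)$ for every $\Delta$.
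\item[(iii)] $|H|=\tO(n)$ and $\sum_{e\in H}1/p_e\le2m$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\textsc{ClusterStep}]\label{lem:step}
Suppose we have a valid guide for $x$ and a sample $\tilde x$ satisfying Lemma~\ref{lem:sample}. In $\tO(n)$ work and $\tO(1)$ depth, without reading $x$, we can do one of the following.
\begin{enumerate}
\item[(a)] Return $\Delta$ with $\Delta_o=0$, $\|\Delta\|_\infty\le1$ and
\[
\langle b-B^\top x,\Delta\rangle\ge\tfrac25\TV_x(\Delta)+\frac{\mu}{16\alpha}.
\]
\item[(b)] Report \emph{balanced}. In this case, for each $w\in\{x,\tilde x\}$ there is a flow $f$ with
\[
w/3\le f\le5w/3,\qquad\|b-B^\top f\|_1\le\mu.
\]
\end{enumerate}
\end{lemma}

Let $V$ be the sum of $|\ln x_e^{\mathrm{new}}-\ln x_e^{\mathrm{old}}|$ over all arcs and all updates of $y$. Changes of $\mu$ between stages are not counted.

\begin{theorem}\label{thm:iter}
Suppose each stage starts with a valid guide and every use of Lemma~\ref{lem:sample} and (T2) succeeds. Then Algorithm~\ref{alg} makes $\tO(\kappa)$ updates, keeps $\mu/\Lambda\le\sigma_e\le7$, and has
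\[
V=O(n^2\log\kappa).
\]
The last sample supports a probability matrix $X$ with $\pen(X)\le\OPT+1/(2\kappa)$.
\end{theorem}

\begin{remark}
The two terms in Lemma~\ref{lem:step}(a) give the two bounds. The term $\mu/(16\alpha)$ limits the number of updates, and the term $\frac25\TV_x$ limits $V$. Its coefficient is constant even though the guide loses a factor $\alpha$. This keeps $\log n$ out of $V$.
\end{remark}

\begin{lemma}\label{lem:ds}
During a stage, a data structure can draw samples of $w=\min\{x,\xi\}$, for any cap $\xi\in(0,\infty]$, with exactly the law \eqref{eq:p}. Under the hypotheses of Theorem~\ref{thm:iter}, each update and each sample with a valid guide costs $\tO(n^{3/2})$ expected work and $\tO(1)$ depth. The stage costs a further $O(n^2+V_\mu)$ expected work, where $V_\mu$ is its contribution to $V$.
\end{lemma}

\section{Conclusion}
A scaling method for POT can run for $\tO(1/\varepsilon)$ parallel iterations while spending $O(\log(1/\varepsilon))$ operations per matrix entry, plus $\tO(n^{3/2})$ per iteration. Balanced OT is the special case $s=\|r\|_1=\|c\|_1$, so the same bounds hold there. Unlike ASPOT, the method is randomized. Its depth and lower-order work hide large powers of $\log n$. We have run no experiments and make no claim about practical speed.

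\begin{thebibliography}{99}\small
\bibitem{truong} N.~T. Truong, Q.~P. Pham, Q.~Nguyen, D.~Luong, M.~Tran. Accelerated Sinkhorn algorithms for partial optimal transport. arXiv:2601.17196, 2026.
\bibitem{nguyen} A.~D. Nguyen, T.~D. Nguyen, Q.~M. Nguyen, H.~H. Nguyen, L.~M. Nguyen, K.-C. Toh. On partial optimal transport: Revising the infeasibility of Sinkhorn and efficient gradient methods. AAAI 2024.
\bibitem{bjks} J.~Blanchet, A.~Jambulapati, C.~Kent, A.~Sidford. Towards optimal running times for optimal transport. arXiv:1810.07717.
\bibitem{quanrud} K.~Quanrud. Approximating optimal transport with linear programs. SOSA 2019.
\bibitem{jst} A.~Jambulapati, A.~Sidford, K.~Tian. A direct $\tO(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS 2019.
\bibitem{vdb20} J.~van den Brand, Y.~T. Lee, D.~Nanongkai, R.~Peng, T.~Saranurak, A.~Sidford, Z.~Song, D.~Wang. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS 2020.
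\bibitem{wice} A.~Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
\bibitem{vdb25} J.~van den Brand, H.~Gholizadeh, Y.~Jiang, T.~de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. SPAA 2025.
\bibitem{lmr} N.~Lahn, D.~Mulchandani, S.~Raghvendra. A graph theoretic additive approximation of optimal transport. NeurIPS 2019.
\bibitem{awr} J.~Altschuler, J.~Weed, P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS 2017.
\bibitem{rst} H.~R\"acke, C.~Shah, H.~T\"aubig. Computing cut-based hierarchical decompositions in almost linear time. SODA 2014.
\bibitem{akl} A.~Agarwal, S.~Khanna, H.~Li, P.~Patil, C.~Wang, N.~White, P.~Zhong. Parallel approximate maximum flows in near-linear work and polylogarithmic depth. SODA 2024.
\bibitem{fhhp} W.~S. Fung, R.~Hariharan, N.~Harvey, D.~Panigrahi. A general framework for graph sparsification. STOC 2011.
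\bibitem{sherman17} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC 2017.
\bibitem{jt} A.~Jambulapati, K.~Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. NeurIPS 2023.
\bibitem{gssb} Y.~Gu, J.~Shun, Y.~Sun, G.~Blelloch. A top-down parallel semisort. SPAA 2015.
\bibitem{cx} L.~Chen, Z.~Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267, 2026.
\bibitem{hjs} B.~Haeupler, Y.~Jiang, T.~Saranurak. Combinatorial minimum cost flow in almost-linear time on dense graphs. arXiv:2610.32556, 2026.
\bibitem{hjpw} M.~Henzinger, B.~Jin, R.~Peng, D.~Williamson. A combinatorial cut-toggling algorithm for solving Laplacian linear systems. ITCS 2023.
\bibitem{vdb24} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, M.~Probst Gutenberg, S.~Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow from duality. FOCS 2024; arXiv:2407.10830.
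\bibitem{sherman13} J.~Sherman. Nearly maximum flows in nearly linear time. FOCS 2013.
\bibitem{lmp} M.~Li, G.~Miller, R.~Peng. Iterative row sampling. FOCS 2013.
\bibitem{fredman} M.~Fredman. New bounds on the complexity of the shortest path problem. SIAM J. Comput., 1976.
\bibitem{bgs} S.~Baswana, M.~Gupta, S.~Sen. Fully dynamic maximal matching in $O(\log n)$ update time. FOCS 2011.
\bibitem{broder} A.~Broder. On the resemblance and containment of documents. SEQUENCES 1997.
\bibitem{chapel} L.~Chapel, M.~Alaya, G.~Gasso. Partial optimal transport with applications on positive-unlabeled learning. NeurIPS 2020.
\end{thebibliography}

\section{Additional Literature Review}
Recent work continues along both lines in Table~\ref{tab}. Chen and Xu~\cite{cx} accelerate Sinkhorn while keeping its full pass per iteration. Haeupler, Jiang and Saranurak~\cite{hjs} give a combinatorial $n^{2+o(1)}$ algorithm for minimum-cost flow. The closest guarantees to ours are those of~\cite{jst} and~\cite{vdb25}.

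Several of our ingredients are borrowed. Moving potentials along cuts appears in~\cite{hjpw}. Comparing the gain of a cut with its weight is the basis of the dual $\ell_1$ interior point method of~\cite{vdb24}. Wice~\cite{wice} uses the cuts of a congestion approximator as coordinates in a sequential stochastic method. Our proof of Lemma~\ref{lem:step} adapts Sherman's idea~\cite{sherman13} of boosting such an approximator by smooth minimization.

Refreshing a slack only after it has moved is central to robust interior point methods~\cite{vdb20}, which detect movement with expander decompositions. Using one sample to guide the next follows iterative row sampling~\cite{lmp}. In our data structure, the comparison of two rows is related to Fredman's trick~\cite{fredman}, the analysis of random anchors follows an argument from dynamic matching~\cite{bgs}, and the pivots are min-hashes~\cite{broder}.

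What we add is a parallel scaling step whose total relative movement is $O(\log\kappa)$ per entry, and an exact sampler that pays a constant per unit of that movement.

\appendix
\section{Appendix}
\subsection{Reformulating POT as balanced OT}\label{app:red}
We use the dummy nodes of~\cite{chapel}, with no penalty on the corner entry. Put
\[
\tilde r=\frac1M\begin{pmatrix}r\\\|c\|_1-s\end{pmatrix},\qquad
\tilde c=\frac1M\begin{pmatrix}c\\\|r\|_1-s\end{pmatrix},\qquad
\tilde C=\frac1{\|C\|_\infty}\begin{pmatrix}C&0\\0&0\end{pmatrix}.
\]
If $X\in\mathcal U(r,c,s)$, then $X/M$ extends to a coupling by placing the unused mass in the last row and column. Hence $M\|C\|_\infty\OPT$ is at most the POT optimum.

Conversely, let $Z$ be a coupling and let $X$ be the top-left $n\times n$ block of $MZ$. Then $X\one\le r$, $X^\top\one\le c$ and $\|X\|_1=s+MZ_{NN}\ge s$. So $sX/\|X\|_1\in\mathcal U(r,c,s)$. Since $C\ge0$, its cost is at most $M\|C\|_\infty\langle\tilde C,Z\rangle$. Error $1/\kappa$ for $Z$ therefore gives an $\varepsilon$-approximation.

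\subsection{Proof of Lemma~\ref{lem:sample}}
\begin{proof}
The unit demand $g$ between the endpoints of $e$ satisfies $|g(S)|\le d(e)q_S$ on $\T$. By validity, it is routed by a flow with $|f|\le\alpha d(e)w$. Hence $d(e)\ge1/(\alpha\lambda_e)$. For $K\ge\alpha K_0$, (T3) preserves all cuts, and the integral formula for $\TV$ gives (i).

Fix $S\in\T$. The number $(B^\top(\tilde w-w))(S)$ is a sum of independent centered terms, one for each arc crossing $S$. A term with $p_e=1$ vanishes. Any other term has magnitude at most $w_e/p_e\le q_S/K$, since $d(e)\ge1/q_S$. The total variance is at most $4q_S^2/K$. Take $K$ at least a large multiple of $\alpha^2\log n$. By Bernstein's inequality, with high probability the sum is at most $\theta q_S/\alpha$ in magnitude for all $S\in\T$. Validity then gives $B^\top(\tilde w-w)=B^\top f$ with $|f|\le\theta w$, which proves (ii).

Part (iii) follows from Chernoff bounds, using \eqref{eq:size} and $1/p_e\le N$.
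\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Put $g=b-B^\top x$, $\tilde g=b-B^\top\tilde x$ and $u=\tilde x/2$. Let $\vartheta=\theta/\alpha$, let $P$ be a large multiple of $(\log n)/\vartheta$, and define
\[
\psi(z)=\frac1P\ln\big(1+e^{P(z-\vartheta)}\big)+\frac1P\ln\big(1+e^{P(-z-\vartheta)}\big).
\]
This function is convex. Using $e^t/(1+e^t)\le\ln(1+e^t)$, we get
\[
\psi(z)\ge|z|-\vartheta,\qquad|\psi'|\le\min\{1,P\psi\},\qquad\psi''\le P^2\psi.
\]
Our choice of $P$ also ensures $\sum_Sq_S\psi(0)\le\mu/8$. Starting at $f=0$, we apply the Frank--Wolfe method over $|f|\le u$ to
\[
\Phi(f)=\sum_{S\in\T}q_S\psi(z_S),\qquad z_S=(\tilde g-B^\top f)(S)/q_S.
\]
Let $D=\sum_S\psi'(z_S)\one_S$. Then $\|D\|_\infty\le\alpha$ and $\nabla\Phi=-BD$. Set $f^\circ_e=u_e\operatorname{sign}(BD)_e$ and
\[
G=\langle BD,f^\circ-f\rangle=\TV_u(D)-\langle BD,f\rangle.
\]

\emph{Case 1: $\Phi>\mu/2$ and $G>\Phi/2$.} Replace $f$ by $f+t(f^\circ-f)$, where $t=1/(200P^2)$. Each $z_S$ moves by at most $t\,\tilde x(\partial S)/q_S\le5t$, so $\psi(z_S)$ at most doubles along the segment. By Taylor's theorem, the new value is at most
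\[
\Phi-tG+25t^2P^2\Phi\le(1-t/4)\Phi.
\]
Since $\Phi(0)\le n^{O(1)}$, this case occurs $\tO(1)$ times. Each occurrence takes $\tO(n)$ work and $\tO(1)$ depth.

\emph{Case 2: $\Phi>\mu/2$ and $G\le\Phi/2$.} By convexity,
\[
\langle\tilde g-B^\top f,D\rangle=\sum_Sq_Sz_S\psi'(z_S)\ge\Phi-\mu/8.
\]
Hence $\langle\tilde g,D\rangle-\TV_u(D)\ge\Phi-G-\mu/8\ge\mu/8$. Return $\Delta=(D-D_o\one)/(2\alpha)$. Since $\tilde g$ sums to zero, Lemma~\ref{lem:sample} gives
\[
\langle g,\Delta\rangle\ge\Big(\frac{1-\theta}2-\theta\Big)\TV_x(\Delta)+\frac\mu{16\alpha},
\]
which implies (a).

\emph{Case 3: $\Phi\le\mu/2$.} Report \emph{balanced}. To prove (b), fix any $\Delta$ with $\|\Delta\|_\infty\le1$. By validity, $\langle g',\Delta\rangle\le\alpha\TV_x(\Delta)$ for every zero-sum $g'$ with $|g'(S)|\le q_S$ on $\T$. Linear programming duality then yields
\[
\Delta=\beta_0\one+\sum_S\beta_S\one_S,\qquad\sum_Sq_S|\beta_S|\le\alpha\TV_x(\Delta).
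\]
We may also assume $|\beta_S|\le2$. Indeed, label each set $S$ of the laminar family by $\beta_0+\sum_{S'\supseteq S}\beta_{S'}$, and label a common root by $\beta_0$. Each $\beta_S$ is the difference between a label and its parent's label. Clipping all labels to $[-1,1]$ preserves $\Delta$ and increases no such difference in magnitude.

Since $|z_S|\le\vartheta+\psi(z_S)$,
\[
\langle\tilde g,\Delta\rangle=\langle f,B\Delta\rangle+\sum_S\beta_Sq_Sz_S
\le\tfrac12\TV_{\tilde x}(\Delta)+\theta\,\TV_x(\Delta)+2\Phi.
\]
By Lemma~\ref{lem:sample}, both $w=x$ and $w=\tilde x$ therefore satisfy
\[
\langle b-B^\top w,\Delta\rangle-\tfrac23\TV_w(\Delta)\le\mu.
\]
By the minimax theorem, the maximum of the left side over $\|\Delta\|_\infty\le1$ equals $\min_{|f'|\le2w/3}\|b-B^\top(w+f')\|_1$. This proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iter}}\label{app:iter}
\begin{proof}
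Write $k=\mu/\sigma_e$. The inequalities $e^k-1\le ke^k$, $k/(1-e^{-k})\le1+k$ and $k(1+k)\le2(e^k-1)$ give
\begin{equation}\label{eq:ker}
\sigma_ex_e\le\mu\Big(\frac1m+x_e\Big),\qquad
\Big|\frac{d\ln x_e}{d\sigma_e}\Big|=\frac{k^2}{\mu(1-e^{-k})}\le\frac{k(1+k)}\mu\le\frac{2mx_e}\mu.
\end{equation}
Also $0\le\chi(k)\le e^k-1$, and $\chi(k)\ge e^{k/2}$ for large $k$. We argue by induction over the stages and the updates. The initial slacks lie in $[1,7/2]$.

\emph{End of a stage.} Take $w\in\{x,\tilde x\}$ and the flow $f$ of Lemma~\ref{lem:step}(b). Let $X$ be the restriction of $f$ to the entries, and let $\Gamma$ be its total flow on ground arcs. The two marginal errors of $X$ sum to at most $\Gamma+\mu$. Hence
\[
\|f\|_1\le1+2\Gamma+\mu,\qquad\pen(X)+\Gamma\le\langle a,f\rangle+2\mu.
\]
By \eqref{eq:ker} and Lemma~\ref{lem:sample}(iii), $\langle\sigma,w\rangle\le\mu(2+\|w\|_1)$. Since $\mu\le1/32$,
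\[
\langle\sigma,f\rangle\le\tfrac53\mu(2+3\|f\|_1)\le9\mu+\Gamma/2.
\]
By \eqref{eq:feas}, $\langle a,f\rangle=\langle\sigma,f\rangle+\langle y,B^\top f\rangle\le\langle\sigma,f\rangle+\langle b,y\rangle+3\mu$. Together these give
\begin{equation}\label{eq:end}
\OPT+\Gamma/2\le\pen(X)+\Gamma/2\le\langle b,y\rangle+14\mu\le\OPT+14\mu.
\end{equation}
In particular $\Gamma\le28\mu$. Taking $w=x$, we conclude that
\begin{equation}\label{eq:warm}
\OPT-\langle b,y\rangle\le14\mu,\qquad\|x\|_1\le3\|f\|_1\le9.
\end{equation}

Now take $w=\tilde x$. Then $X$ is supported on $H$, and $\big|\|X\|_1-1\big|\le29\mu$. The function $\pen$ is $5$-Lipschitz in $\ell_1$, so $\pen(X/\|X\|_1)\le\OPT+159\mu$. In the last stage $159\mu\le1/(2\kappa)$, which proves the last assertion of the theorem.

\emph{Available decrease.} Let $y^0$ be the first point of a stage, and put $L(y)=\frac1m\sum_e\ln\sigma_e(y)$. Apply \eqref{eq:warm} to the previous stage, whose parameter was $2\mu$. It gives
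\[
\OPT-\langle b,y^0\rangle=O(\mu),\qquad
\frac1m\sum_e\chi\big(\mu/\sigma_e(y^0)\big)=O(1),\qquad
\sigma_e(y^0)\ge\frac{2\mu}{\ln(1+9m)}.
\]
In the first stage these bounds hold by inspection. For any $y$ with positive slacks, \eqref{eq:feas} now yields
\begin{equation}\label{eq:budget}
\frac{F_\mu(y^0)-F_\mu(y)}\mu+\frac1m\sum_e\chi\big(\mu/\sigma_e(y)\big)\le O(1)+L(y)-L(y^0).
\end{equation}
The right side is $O(\log n)$, since $\mu=\Omega(1/n)$. If $F_\mu(y)\le F_\mu(y^0)$, every arc thus has $\chi(\mu/\sigma_e)=O(m\log n)$. It follows that $\mu/\sigma_e\le\Lambda$ for a fixed $\Lambda=O(\log n)$, which we take to be at least $1$. In particular,
\[
\mu/(7m)\le x_e\le e^\Lambda/m,
\]
so the weights stay in the required polynomial range.

\emph{One update.} A slack moves by at most $2\rho\le\sigma_e/2$. It stays positive, and $k\le2\Lambda$ along the segment. By \eqref{eq:ker}, $\ln x_e$ moves by at most $12\rho\Lambda^2/\mu=0.6\,\theta$. So $x_e$ stays within a factor $1\pm\theta$ of its old value, and the guide built from $\tilde x$ is valid for the new $x$.

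Integrating the gradient along the segment and using Lemma~\ref{lem:step}(a),
\begin{equation}\label{eq:gain}
F_\mu(y)-F_\mu(y+\rho\Delta)\ge\rho\big(\langle b-B^\top x,\Delta\rangle-\theta\,\TV_x(\Delta)\big)
\ge\frac\rho3\TV_x(\Delta)+\frac{\rho\mu}{16\alpha}.
\end{equation}
Thus $F_\mu$ decreases, which closes the induction.

\emph{Summation.} Call the left side of \eqref{eq:gain}, divided by $\mu$, the \emph{gain} of the update. Sum \eqref{eq:budget} over the $O(\log\kappa)$ stages. The $L$ terms telescope. Initially $L\ge0$, and always $L\le\ln7$. Hence the total gain is $O(\log\kappa)$.

Each update gains at least $\rho/(16\alpha)=1/\tO(\kappa)$, so there are $\tO(\kappa)$ updates. By the last inequality of \eqref{eq:ker}, an update adds at most $2(1+\theta)m\rho\,\TV_x(\Delta)/\mu$ to $V$. By \eqref{eq:gain}, this is at most $7m$ times its gain. Hence $V=O(m\log\kappa)$.
\end{proof}

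\subsection{Proof of Lemma~\ref{lem:ds}}
\begin{proof}
We store $y$ explicitly, so any $x_e$ can be \emph{read} in $O(1)$ operations. The $4N$ ground arcs are sampled directly. The rest of the proof concerns entries.

\emph{Levels and buckets.} Each entry stores an integer \emph{level} $\ell_e$, initially the integer nearest to $\ln x_e$. We will maintain
\begin{equation}\label{eq:level}
|\ln x_e-\ell_e|\le2.
\end{equation}
There are $O(\log n)$ possible levels. To \emph{refresh} an entry, read it, and reset its level to the nearest integer if $|\ln x_e-\ell_e|>1$. Each reset requires $\ln x_e$ to have varied by at least $1/2$ since its level was last set. So there are at most $2V_\mu$ resets.

The \emph{travel} of an entry over a period is the sum of the absolute changes of its slack. We convert travel into variation of $\ln x_e$ as follows. Since $k=\ln(1+mx_e)$ and $1-e^{-k}=mx_e/(1+mx_e)$, the derivative in \eqref{eq:ker} varies by only a constant factor on the range $|\ln x_e-\ell|\le3$. Let $1/(3\tau_\ell)$ be its maximum on that range. An update changes $\ln x_e$ by less than $1$. Two facts follow for an entry of level $\ell$.
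\begin{itemize}
\item[(F1)] If it has travelled less than $3\tau_\ell$ since its last refresh, it satisfies \eqref{eq:level}.
\item[(F2)] Travelling $\tau_\ell$ while at level $\ell$ contributes $\Omega(1)$ to $V_\mu$.
\end{itemize}

Split the rows into $O(\sqrt N)$ blocks of size $O(\sqrt N)$. A \emph{bucket} consists of the entries with a given row block, column and level. A \emph{row pair} is a triple $(i,i',\ell)$ with $i,i'$ in one block. There are $\tO(n^{3/2})$ buckets and row pairs.

\emph{Maintaining the levels.} A nonempty bucket without an \emph{anchor} draws one uniformly from its members. This starts an \emph{epoch}, during which we record the anchor's travel. The anchor remains the reference even if it leaves the bucket.

For any two rows $i,i'$ in one block, a counter accumulates the absolute changes of $y_i-y_{i'}$. A member $(i,j)$ of a level-$\ell$ bucket with anchor $(i',j)$ is kept in a queue for the row pair $(i,i',\ell)$. It is stamped with the counter value at its last refresh. Initialization counts as a refresh. After each update of $y$, we perform these steps once.
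\begin{enumerate}
\item End the epoch of a bucket if its anchor has travelled at least $\tau_\ell$ in this epoch. Also end it if its \emph{turnover}, the number of arrivals and departures in this epoch, exceeds a quarter of its initial size. Mark all members of these buckets.
\item In the other buckets, mark the entries whose counter has advanced by at least $2\tau_\ell$ since their stamp. They are found in a prefix of each queue.
\item Refresh the marked entries and move them to their new buckets. Draw anchors where needed, and queue the refreshed entries again.
\end{enumerate}
Whenever an anchor is drawn, all members of its bucket have just been refreshed. So an entry keeps the same anchor between refreshes. Now
\[
\sigma_{ij}-\sigma_{i'j}=\tilde C_{ij}-\tilde C_{i'j}+y_i-y_{i'}.
\]
Hence the travel of $(i,j)$ differs from the advance of its counter by at most the travel of its anchor. An unmarked entry has therefore travelled less than $3\tau_\ell$, and (F1) proves \eqref{eq:level}. An entry marked in Step 2 has travelled at least $\tau_\ell$. By (F2), Step 2 marks $O(V_\mu)$ entries in total.

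\emph{Sampling.} Give each entry an independent uniform priority in $[0,1]$. The \emph{pivot} of a bucket is its current member of least priority. Pivots play no part in maintaining the levels. An entry $(i,j)$ of level $\ell$ with pivot $(i',j)$ is stored in two lists: one for its bucket, and one for the row pair $(i,i',\ell)$.

Put $\bar w_\ell=\min\{e^{\ell+2},\xi\}$. By \eqref{eq:level}, $w_e\le\bar w_\ell\le e^4w_e$. The two lists propose each of their members independently, with respective probabilities
\[
p'=\min\{1,\ 2K\bar w_\ell\,d(i',j)+2/N\},\qquad p''=\min\{1,\ 2K\bar w_\ell\,d(i,i')\}.
\]
Each probability is constant on its list. We can thus draw a binomial count and then that many distinct positions, at cost $\tO(1)$ per list and per proposal.

By the triangle inequality, $\max\{p',p''\}\ge p_e$. Read each proposed entry once, without refreshing it, and accept it with probability
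\[
\frac{p_e}{1-(1-p')(1-p'')}.
\]
The accepted set has exactly the law \eqref{eq:p}.

\emph{Independence.} Call the sequence of samples, guides and potentials the \emph{trajectory}. Given its past, the law of its next element is the same for all values of the priorities and of the random numbers used to draw anchors. By induction, the trajectory is independent of those values. We may therefore condition on the whole trajectory in the remaining estimates. Bucket contents are then determined by the anchors, so they are independent of the priorities.

\emph{Cost of epochs.} An epoch of initial size $z$ costs $O(z+\text{turnover})$ to start and end. The total turnover is $O(V_\mu)$. It remains to bound the sum of the initial sizes.

Order the initial members by the update at which their travel, counted from the start of the epoch, first reaches $\tau_\ell$. Put last those for which this never happens, and break ties in a fixed way. The order is determined before the anchor is drawn. Call the epoch \emph{good} if the anchor has rank at least $z/2$. Given the past, this has probability at least $1/2$.

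Consider a good epoch. There are three possibilities.
\begin{itemize}
\item Its turnover exceeds $z/4$. We charge $z$ to the turnover.
\item Its turnover is at most $z/4$, and it ends because the anchor has travelled $\tau_\ell$. Then at least $z/4$ members stayed in the bucket throughout and travelled $\tau_\ell$. By (F2), we can charge $z$ to their contribution to $V_\mu$. An entry lies in one bucket at a time, so these charges are disjoint.
\item Its turnover is at most $z/4$, and it lasts until the stage ends. Then the bucket finally holds at least $3z/4$ entries. Such epochs have total size $O(N^2)$.
\end{itemize}
The good epochs thus have total size $O(N^2+V_\mu)$. The expected total size of all epochs is at most twice the expected total size of the good ones.

\emph{Cost of pivots and proposals.} If a bucket changes from a set $A$ to a set $A'$, its pivot changes with probability at most $|A\triangle A'|/|A\cup A'|$. Refiling its members then costs $O(|A'|)$. The expected cost is $O(|A\triangle A'|)$, and these terms sum to $O(V_\mu)$.

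The pivot $(i',j)$ is uniform in its bucket $A$. Since $d(i,i')\le d(i,j)+d(i',j)$,
\[
\mathbb E\sum_{(i,j)\in A}\big(d(i,i')+d(i',j)\big)\le3\sum_{(i,j)\in A}d(i,j).
\]
The expected number of proposals is therefore $O(N+K\sum_ew_ed(e))$. By \eqref{eq:size}, this is $\tO(n)$.

\emph{Parallel implementation.} Each update or sample visits all counters and list headers in parallel. One value of $d$ costs $\tO(1)$, and a queue prefix is found by binary search. These visits cost $\tO(n^{3/2})$ work.

Lists and queues are arrays, and each entry stores its positions in them. Deletions leave holes. An array is compacted when half its cells are holes, and it is enlarged geometrically when full. Sampling ignores holes, which at most doubles its cost. Insertions are grouped by (T5) and placed by prefix sums. Each list operation thus takes $O(1)$ expected amortized work. An update consists of a constant number of batches, each of depth $\tO(1)$. Initialization inserts $N^2$ entries in the same way.
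\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first construct the guide that starts a stage. Consider the weights
\[
w^{(t)}=\min\{x,\ 2^t\mu/(7m)\},\qquad t=0,1,\dots,O(\log n),
\]
the last of which equals $x$. The weights $w^{(0)}$ are uniform, and the network with uniform weights has constant conductance. By the max-flow min-cut theorem, the singletons with their weighted degrees form a valid guide for $w^{(0)}$.

Given a valid guide for $w^{(t)}$, draw a sample by Lemma~\ref{lem:ds} and build a guide from it. Since $w^{(t)}\le w^{(t+1)}\le2w^{(t)}$, Lemma~\ref{lem:sample}(i) makes the new guide valid for $w^{(t+1)}$. So $O(\log n)$ samples suffice.

By Theorem~\ref{thm:iter}, at most $\tO(\kappa)\le\tO(n)$ samples and guides are computed before the first failure or the end of the run. A union bound shows that they all succeed with probability $1-o(1)$. This event depends only on the trajectory. On this event, Lemmas~\ref{lem:step} and~\ref{lem:ds} bound the depth of all stages by $\tO(\kappa)$, and their expected work by
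\[
O(n^2\log\kappa+V)+\tO(n^{3/2}\kappa)=O(n^2\log\kappa)+\tO(n^{3/2}\kappa).
\]

The last sample has $\tO(n)$ entries. Restricted to them, $\pen$ has the form required by (T4), with two nonzeros and $\ell_1$-norm $4$ in each column of $A$. Minimizing it takes $\tO(n\kappa)$ work and $\tO(\kappa)$ depth. By Theorem~\ref{thm:iter}, the result has $\pen\le\OPT+1/\kappa$. Then (T1) and Appendix~\ref{app:red} produce an $\varepsilon$-approximation in $O(n^2)$ work and $O(\log n)$ depth. Markov's inequality gives the stated work bound with probability at least $9/10$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose $\kappa\le\sqrt n$. Run $O(\log n)$ independent copies of Algorithm~\ref{alg} in parallel, and stop any copy that exceeds the bounds of Theorem~\ref{thm:main}. Every output is feasible, so we return the cheapest.

Suppose $\kappa>\sqrt n$. The algorithm of~\cite{vdb25} solves minimum-cost flow with polynomially bounded integer data, with high probability, in $\tO(m+n^{3/2})$ work and $\tO(\sqrt n)$ depth. Round $\tilde C,\tilde r,\tilde c$ to a grid whose mesh is a small multiple of $1/(N\kappa)$, keeping both total masses equal to $1$. Solve the rounded instance, and apply (T1) and Appendix~\ref{app:red}. By (T1), rounding the data changes the optimum and the cost of the returned plan by $O(N)$ times the mesh. The total error in the balanced problem is therefore at most $1/\kappa$.
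\end{proof}

\end{document}
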